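\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{lemm}[prop]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\bt}{\boldsymbol{\tau}}
\DeclareMathOperator{\logit}{logit}

\title{Ensembling Treatment Effect Models under Unknown Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analysts who personalize a treatment often fit many models of its effect and
combine them using a randomized experiment. Existing guarantees for such
ensembles assume that one participant's treatment has no effect on another's
outcome, which is seldom true in marketplaces, social networks or vaccine
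trials. We remove this assumption. With $K$ models and $m$ averaging units,
an ensemble that knows nothing about the interference is as accurate as the
best model up to a remainder of order $(1+D)\log(K/\delta)/m$, with
probability $1-\delta$. Here $D$ is the rate at which an expected outcome
changes when a small fraction of the assignments is redrawn. It can stay
bounded even when everyone affects everyone else. A second bound covers
arbitrary interference and gives the expected remainder
$\log K/m+\sqrt{\bar d\log K/m}$, where $\bar d$ is the average total spillover
received by a unit. We prove that both rates are minimax optimal, including
their dependence on the treatment probability. The main tool is a Bernstein
inequality for inverse-probability-weighted sums under interference.
\end{abstract}

\section{Introduction}

Estimates of the conditional average treatment effect (CATE) function
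$\tau(\cdot)$ are used to decide who gets a discount, a recommendation or a
vaccine. Many algorithms produce such estimates and none is always best, so it
is natural to combine them. \citet{hanwu} proposed \textit{causal stacking},
which learns a convex combination $\hat\tau_s$ of fitted models
$\hat\tau_1,\dots,\hat\tau_K$ from $m$ held-out units. Their main result states
that, when outcomes and models are bounded by $L$, with probability $1-\delta$,
\begin{align}\label{hw}
\|\hat\tau_s-\tau\|_2^2\le\min_k\|\hat\tau_k-\tau\|_2^2
+12L^2\sqrt{\frac{\log([K+1]^2/\delta)}{m}}.
\end{align}
\citet{lan} used Q-aggregation to reduce the remainder to order
$\log(K/\delta)/m$, which is optimal for independent units.

Both results rely on the absence of interference. In the experiments that
motivate them, however, users compete for inventory, talk to their friends and
infect their neighbors. The analyst rarely knows who affects whom. The terms of
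the validation loss are then dependent in an unknown way, and a single popular
user can make all of them dependent at once. A variance bound does not repair
the argument, because Chebyshev's inequality makes the remainder polynomial
in $K$.

In this paper we show that the fast oracle inequality survives, and we
determine how much interference costs. The cost is governed by how outcomes
respond to a small re-randomization of the experiment. No sparse network needs
to exist. For example, the rate $\log(K/\delta)/m$ holds when outcomes are
bounded polynomials of fixed degree in all $m$ assignments. The rate in
\eqref{hw} holds in expectation as soon as the \textit{average} total spillover
is bounded, and under that assumption it cannot be improved. Without
interference, our bound reduces to the optimal version of \eqref{hw}.

\section{Formal Problem Statement}

\subsection{Potential outcomes with interference}

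The data are divided into a training set and an averaging set. The averaging
units are labeled $1,\dots,m$, where $m=\alpha n$ in the notation of
\citet{hanwu}. Unit $i$ has features $X_i$ and two potential outcome
\textit{functions} $Y_{1i},Y_{0i}:\{0,1\}^m\to\R$, neither of which depends on
the $i$th coordinate. The value $Y_{ti}(z)$ is the outcome of unit $i$ if it
receives treatment $t$ while the others receive $z_{-i}$. Under the assignment
vector $Z$, we observe $Y_i=Z_iY_{1i}(Z)+(1-Z_i)Y_{0i}(Z)$. The individual
treatment effect is
\[
\tau_i=Y_{1i}(Z)-Y_{0i}(Z),
\]
the effect of switching unit $i$ alone. This is the assignment-conditional
effect of \citet{savje}. The classical model is the case of constant functions.

\subsection{Assumptions on the experiment}\label{assume}

We make three assumptions throughout.
\begin{itemize}
\item[1.] Potential outcomes are bounded in absolute value by $L$.
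\item[2.] The training set yields CATE models $\hat\tau_1,\dots,\hat\tau_K$
bounded by $2L$, with $K\ge2$, and outcome regressions $\hat\mu_1,\hat\mu_0$
bounded by $L$. Truncation enforces these bounds. None of the models needs to
be accurate.
\item[3.] The assignments $Z_1,\dots,Z_m$ are i.i.d.\ Bernoulli($p$), with
$0<p<1$, and are independent of the features, the potential outcome functions
and the fitted models. We write $v=p(1-p)$.
\end{itemize}
Unless stated otherwise, we condition on everything except $Z$.

\subsection{The estimation problem}

We identify a function $f$ with the vector $(f(X_i))_{i\le m}$, and write
$\bt=(\tau_i)_{i\le m}$, $\langle a,b\rangle_m=m^{-1}\sum_ia_ib_i$ and
$\|a\|_m^2=\langle a,a\rangle_m$. The \textit{regret} of $f$ is
\[
\Reg(f)=\|f-\bt\|_m^2-\min_{k}\|\hat\tau_k-\bt\|_m^2 .
\]
It compares $f$ with the model chosen by an oracle who sees every individual
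effect, and it makes sense without a sampling model. When the units are
sampled from a population, we also bound the $L^2(\P_X)$ error
$\|f-\tau\|_2^2$ that appears in \eqref{hw}.

\subsection{Measuring interference}

For $F:\{0,1\}^m\to\R$, let $\Delta_jF(z)$ be the value of $F$ with $z_j$ set
to one minus its value with $z_j$ set to zero. Define
\[
\cL F(z)=\sum_{j=1}^m(z_j-p)\,\Delta_jF(z).
\]
Let $Z^{(r)}$ be obtained from $Z$ by redrawing each coordinate from
Bernoulli($p$), independently with probability $1-e^{-r}$. Then
$\E[F(Z^{(r)})\mid Z=z]=F(z)-r\cL F(z)+O(r^2)$. We say that the outcomes have
\textit{drift at most $D$} if
\[
|\cL Y_{ti}(z)|\le DL\qquad\text{for all }t,i,z.
\]
The absolute value is outside the sum over $j$, so spillovers may cancel.
Nothing restricts how many units a given unit affects.

We also use two averaged quantities, the \textit{noise sensitivity} and the
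\textit{mean spillover}:
\begin{align*}
\eta(s)&=\max_{t}\sup_{0\le r\le s}\frac1{mL}\sum_i
\E|Y_{ti}(Z)-Y_{ti}(Z^{(r)})|,\\
\bar d&=\max_t\frac1{mL}\sum_{i,j}\E|\Delta_jY_{ti}(Z)|.
\end{align*}
All three measures vanish in the classical model. The analyst does not need to
know any of them.

\section{Our Proposal}

\subsection{The algorithm}

We study Algorithm \ref{alg}, which applies the Q-aggregation criterion
\citep{dai} to the pseudo-outcomes of \citet{hanwu}. It is the method of
\citet{lan} with a known propensity and a uniform prior. Our contribution is
its analysis: we show that it needs no correction for interference.

\begin{algorithm}[htb]
\caption{Causal Q-aggregation}\label{alg}
\begin{algorithmic}[1]
\STATE For each averaging unit, compute
\[
\Gamma_i=\hat\mu_1(X_i)-\hat\mu_0(X_i)+\frac{Z_i[Y_i-\hat\mu_1(X_i)]}{p}
-\frac{(1-Z_i)[Y_i-\hat\mu_0(X_i)]}{1-p}.
\]
\STATE Over $w\succeq0$ with $\|w\|_1=1$, find a minimizer $\hat w$ of
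\[
\frac12\Big\|\Gamma-\sum_kw_k\hat\tau_k\Big\|_m^2
+\frac12\sum_kw_k\|\Gamma-\hat\tau_k\|_m^2 .
\]
\STATE \textbf{Output:} $\hat\tau_Q=\sum_k\hat w_k\hat\tau_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Practical recommendations}

\begin{itemize}
\item \textbf{The network.} It is not necessary to measure the network or to
specify an exposure model. The guarantees below hold for one quadratic program
with no tuning parameter.
\item \textbf{The training set.} Assumption 3 lets training units affect
averaging units, but not the reverse. Recording the training outcomes before
the averaging units are treated ensures this.
\item \textbf{The estimand.} The ensemble predicts the effect of treating one
more unit in the environment created by the experiment. It does not predict the
effect of treating everyone.
\end{itemize}

\section{Related Work}

The optimal rate $\log K/m$ for aggregating regression functions is due to
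\citet{tsybakov}. Q-aggregation attains it with high probability in fixed
design \citep{dai} and in random design \citep{lecue}. Lemma \ref{basic} is the
standard deterministic inequality behind such results; see also \citet{bellec}.
The closest work to ours is \citet{lan}. They allow estimated propensities and
instruments, which we do not. Their units are i.i.d., and their constant is at
least the square of a bound on $\Gamma_i$, so it grows at least like $v^{-2}$.
Ours is proportional to $v^{-1}$.

Under unknown interference, \citet{savje} showed that standard estimators of
an \textit{average} effect remain consistent if the average amount of
interference grows slowly enough. Corollary \ref{asym} is a counterpart for
libraries of CATE models of nearly exponential size. Targeting has also been
studied with observed neighborhoods \citep{viviano} and with interference
through market prices \citep{munro}. We are not aware of an earlier oracle
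inequality for CATE ensembles under unknown interference.

Several concentration inequalities apply to the sums we need. That of
\citet{janson} requires a sparse dependency graph. For a fixed network with few
influencers per unit, a similar coloring argument would also give the order of
Proposition \ref{main}, but it does not cover dense interference. The
exchangeable pairs method of \citet{chatterjee} depends on how much each
assignment moves the whole sum, and \citet{bousquet} assume bounded differences
for each summand. Our proof shares with Chatterjee's the classical step of
bounding the derivative of the log moment generating function. The additional
step is to evaluate the Fisher information of the tilted distribution in two
ways, which leaves only the signed quantity $\cL F$.

Controlling such sums through a re-randomization semigroup is familiar in
Gaussian analysis \citep{ustunel} and on the discrete cube \citep{ivanisvili}.
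Noise sensitivity was introduced by \citet{bks}. The parity device in our lower
bound is folklore from hat-guessing puzzles.

\section{Theoretical Analysis}

Our main result is an oracle inequality with leading constant one.

\begin{prop}\label{main}\textbf{(Finite-sample bound)}\\
Suppose that the outcomes have drift at most $D$, and let $\delta\in(0,1)$.

(a) With probability at least $1-\delta$,
\[
\|\hat\tau_Q-\bt\|_m^2\le\min_k\|\hat\tau_k-\bt\|_m^2
+80L^2\,\frac{(1+D)\log(K^2/\delta)}{vm}.
\]

(b) Suppose also that, given the training set, there are i.i.d.\ pairs
$(X_i,\tau_i^*)$ with $|\tau_i^*|\le2L$. Let $\tau(x)=\E[\tau_i^*\mid X_i=x]$.
With probability at least $1-\delta$ over the units and their assignments,
\[
\|\hat\tau_Q-\tau\|_2^2\le\min_k\|\hat\tau_k-\tau\|_2^2
+161L^2\,\frac{(1+D)\log(2K^2/\delta)}{vm}+\frac8m\sum_i(\tau_i-\tau_i^*)^2 .
\]
\end{prop}

In the model of \citet{hanwu}, part (b) applies with $D=0$ and
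$\tau_i^*=\tau_i$. The last term also vanishes when spillovers shift $Y_{1i}$
and $Y_{0i}$ by the same amount. In general, one can take $\tau_i^*$ to be the
effect in a limiting environment, and the discrepancy enters only through its
square.

The next bound places no condition on the interference.

\begin{prop}\label{free}\textbf{(Arbitrary interference)}\\
Under the assumptions of Section \ref{assume} alone,
\begin{align*}
\E\max\{0,\Reg(\hat\tau_Q)\}
&\le L^2\inf_{s>0}\Big\{160\Big(1+\frac2s\Big)\frac{\log K}{vm}
+16\,\eta(s)\Big\}\\
&\le160L^2\frac{\log K}{vm}+203L^2\sqrt{\frac{\bar d\log K}{m}}.
\end{align*}
\end{prop}

The rates in terms of $D$ and $\bar d$ cannot be improved by any estimator,
whether or not it is an ensemble.

\begin{prop}\label{lower}\textbf{(Matching lower bounds)}\\
There is a universal constant $c>0$ such that the following holds for all
$m\ge1$, $K\ge2$, $p\in(0,1)$, $D,d\ge0$ and $0<\delta\le1/16$. In each case
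there are features and $K$ candidate models such that, for every possibly
randomized estimator $\hat\tau$:

(a) for some outcomes with drift at most $D$,
\[
\P\Big(\Reg(\hat\tau)\ge cL^2\min\Big\{1,\frac{(1+D)\log(K/\delta)}{vm}\Big\}
\Big)\ge\delta;
\]

(b) for some outcomes with $\bar d\le d$,
\[
\E\,\Reg(\hat\tau)\ge cL^2\min\Big\{1,\frac{\log K}{vm}
+\sqrt{\frac{d\log K}{m}}\Big\}.
\]
\end{prop}

One might still hope to do much better on a particular network, if it were
known. To address this, let an \textit{interference structure} $\cG$ assign to
each unit a nonempty family $\cG_i$ of subsets of $[m]\setminus\{i\}$. Outcomes
\textit{respect} $\cG$ if each $Y_{ti}$ is a sum of functions of $z_S$ with
$S\in\cG_i$. Networks and limits on the order of interactions are special
cases.

Let $r_\cG(\delta)$ be the minimax remainder for ensembling two models when
$\cG$ is known. That is, it is the infimum of the $r\ge0$ with this property:
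for every two candidates, some rule returning a linear combination of them has
$\P(\Reg>r)\le\delta$ for all outcomes that are bounded by $L$ and
respect $\cG$.

\begin{prop}\label{each}\textbf{(Adaptation to every structure)}\\
Let $p=1/2$. For every $\cG$ and all outcomes that respect it, with probability
at least $1-\delta$,
\[
\Reg(\hat\tau_Q)\le32\,r_\cG\big(\delta/(2K^2)\big).
\]
\end{prop}

Propositions \ref{free} and \ref{lower}(b) immediately give the exact condition
under which ensembling keeps up with model selection.

\begin{coro}\label{asym}\textbf{(Asymptotic implication)}\\
Fix $p$ and $L$, and consider libraries of size $K_m$ and outcomes with
$\bar d\le d_m$. If $(1+d_m)\log K_m=o(m)$, then for every selection rule
$k^*$, even one that sees $\bt$,
\[
\E\max\{0,\|\hat\tau_Q-\bt\|_m^2-\|\hat\tau_{k^*}-\bt\|_m^2\}\to0
\]
uniformly over libraries and outcomes. Otherwise, no estimator has worst-case
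expected regret tending to zero.
\end{coro}

Propositions \ref{main} and \ref{free} rest on the following inequality.

\begin{prop}\label{bern}\textbf{(Bernstein inequality under interference)}\\
For each $i$, let $F_i:\{0,1\}^m\to[-1,1]$ not depend on $z_i$, and suppose that
$|F_i+\cL F_i|\le A$. Let $u_i\in[-b,b]$ be constants and
$W=\sum_iu_i(Z_i-p)F_i(Z)$. If $\lambda\ge0$ and $\lambda Ab<1$, then
\[
\log\E e^{\lambda W}\le\frac{\lambda^2Av\sum_iu_i^2}{2(1-\lambda Ab)}.
\]
\end{prop}

All proofs are in the appendix. Three remarks are in order.
\begin{itemize}
\item The variance factor in Proposition \ref{bern} can be exact. With $p=1/2$,
$u_i=1$ and $F_i=\prod_{j\ne i}(2z_j-1)$, we have $A=m$ and
$\E W^2=m^2/4=Av\sum_iu_i^2$.

\item If a design gives each assignment at most $\rho$ times its Bernoulli
probability, then Proposition \ref{main} holds with $\delta/\rho$ inside the
logarithms. Complete randomization with $pm$ treated units has $\rho\le m+1$,
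since $pm$ is a mode of the binomial distribution. For rerandomization, $\rho$
is the inverse of the acceptance probability.

\item Spillovers into the training set must be excluded. Let the $Y_{ti}$ be
constants drawn independently and uniformly from $\{\pm L\}$, and write
$\tau_i=o_i+c_i$ with $o_i=(2Z_i-1)Y_i$. Give unit $i$ a twin in the training
set with outcome $(2o_i+\theta c_i)/3$, where $\theta$ is one uniform sign. The
training data reveal $o$ and $\theta c$, so two algorithms can output
$o\pm\theta c$, and one of them is exact. But $\theta$ is independent of all the
data, so every estimator has expected regret at least $L^2$.
\end{itemize}

\section{Examples}

We evaluate the bounds in four settings, with $p$ fixed.

\smallskip\noindent\textit{1. Hubs and changing networks.}\\
Suppose that at each $z$, at most $d$ of the spillovers $\Delta_jY_{ti}(z)$ are
nonzero, for every $t$ and $i$. Then $D\le2d$, and the remainder is
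$O((1+d)\log(K/\delta)/m)$. One unit may affect all others. The influencers of
a unit may also change with the assignment, as when treatments determine who is
matched with whom.

\smallskip\noindent\textit{2. Low-order interactions among all units.}\\
Suppose that each $F=Y_{ti}$ is a polynomial of degree at most $\beta$. This is
the model of \citet{cortez} on the complete graph. The multilinear extension of
$F$ is bounded by $L$ on $[0,1]^m$. Hence
$x\mapsto F(p\mathbf 1+x(z-p\mathbf 1))$ is a polynomial of degree at most
$\beta$, bounded by $L$ on $[0,1]$, whose derivative at $x=1$ is $\cL F(z)$.
Markov's inequality for polynomials, used as in \citet{eskenazis}, bounds this
derivative by $2\beta^2L$. So $D\le2\beta^2$, and for fixed $\beta$ the rate is
the same as without interference.

\smallskip\noindent\textit{3. Strong market-wide feedback.}\\
Let $Y_{ti}=L\phi(S)$, where $\phi=\tanh$, $S=\sum_{j\ne i}a_j(z_j-p)$ and
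$\sum_ja_j^2\le1$. The coefficients may depend on $t$ and $i$. Taylor's theorem
gives $|\cL\phi(S)|\le|S\phi'(S)|+\|\phi''\|_\infty/2\le1$. Thus $D\le1$ and the
fast rate holds, although $\bar d$ has order $\sqrt m$ when $|a_j|=m^{-1/2}$.

\smallskip\noindent\textit{4. Arbitrary monotone spillovers.}\\
Suppose only that for each $F=Y_{ti}$ and each $j$, there is a sign $s_j$ with
$s_j\Delta_jF\ge0$ everywhere. This allows contagion and tipping points. Then
\[
\sum_j\E|\Delta_jF|=\frac1v\,\E\Big[F(Z)\sum_js_j(Z_j-p)\Big]\le L\sqrt{m/v}.
\]
By Proposition \ref{free}, the expected regret is $O(m^{-1/4}\sqrt{\log K})$.

\section{Discussion}

The guarantee that an ensemble matches the best CATE model does not require
independent units. Drift $D$ has the same worst-case effect as dividing the
averaging sample size by $1+D$, and the analyst attains this rate without
modeling the interference.

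Several questions remain. We do not know whether the factor $\beta^2$ in
Example 2 or the rate in Example 4 is the best possible for those classes. For
complete randomization, our argument adds $\log(m+1)$ to $\log(K^2/\delta)$,
which may be unnecessary. Proposition \ref{each} covers only balanced designs
and compares different confidence levels. Finally, we have not optimized the
constants or tested the method on data.

\appendix
\section{Proofs}

Let $E_j$ denote averaging over the $j$th coordinate under Bernoulli($p$). Then
$(z_j-p)\Delta_jF=F-E_jF$, so $\cL=\sum_j(I-E_j)$.

\subsection{Proof of Proposition \ref{bern}}

\begin{proof}
Let $\psi(\lambda)=\log\E e^{\lambda W}$, and let $\E_\lambda$ be expectation
under the distribution with density $e^{\lambda W-\psi(\lambda)}$. Define
\[
\pi_i=\E_\lambda[Z_i\mid Z_{-i}],\qquad x_i=|\pi_i-p|,\qquad
S=\sum_i|u_i|\,\E_\lambda x_i .
\]
If $G$ does not depend on $z_i$, then
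$\E_\lambda[(Z_i-p)G]=\E_\lambda[(\pi_i-p)G]$. In particular,
\begin{align}\label{deriv}
\psi'(\lambda)=\E_\lambda W=\sum_iu_i\E_\lambda[(\pi_i-p)F_i]\le S.
\end{align}
We bound $S$ by computing $\E_\lambda[\cL W]$ in two ways.

First, $\cL[(z_i-p)F_i]=(z_i-p)(F_i+\cL F_i)$, and $F_i+\cL F_i$ does not depend
on $z_i$. Therefore
\begin{align}\label{way1}
\E_\lambda[\cL W]=\sum_iu_i\E_\lambda[(\pi_i-p)(F_i+\cL F_i)]\le AS.
\end{align}

Second, Bayes' rule gives $\lambda\Delta_iW=\logit\pi_i-\logit p$. The
derivative of $\logit$ at $y$ is $1/(y(1-y))$, and $y(1-y)\le v+x_i$ for $y$
between $p$ and $\pi_i$. Since $\Delta_iW$ does not depend on $z_i$,
\begin{align}\label{way2}
\lambda\E_\lambda[\cL W]
=\sum_i\E_\lambda[(\pi_i-p)(\logit\pi_i-\logit p)]
\ge\sum_i\E_\lambda\frac{x_i^2}{v+x_i}.
\end{align}

The Cauchy--Schwarz inequality, \eqref{way1} and \eqref{way2} now give
\[
S^2\le\Big(\sum_i\E_\lambda\frac{x_i^2}{v+x_i}\Big)
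\Big(\sum_iu_i^2\,\E_\lambda[v+x_i]\Big)
\le\lambda AS\Big(v\sum_iu_i^2+bS\Big).
\]
Hence $S\le\lambda Av\sum_iu_i^2/(1-\lambda Ab)$. Insert this in \eqref{deriv}
and integrate from $\psi(0)=0$, bounding the denominator by its value at the
upper endpoint.
\end{proof}

\subsection{Two lemmas}

Write $u_{jk}=\hat\tau_j-\hat\tau_k$, so that $|u_{jk}|\le4L$.

\begin{lemm}\label{basic}
For every $k$ and every vector $y\in\R^m$,
\[
\|\hat\tau_Q-y\|_m^2-\|\hat\tau_k-y\|_m^2\le
\sum_j\hat w_j\Big[2\langle\Gamma-y,u_{jk}\rangle_m
-\frac12\|u_{jk}\|_m^2\Big].
\]
\end{lemm}

\begin{proof}
Let $\bar u=\hat\tau_Q-\hat\tau_k=\sum_j\hat w_ju_{jk}$. The derivative of the
objective at $\hat w$ toward the $k$th vertex of the simplex is nonnegative.
It equals
\[
2\langle\Gamma-\hat\tau_k,\bar u\rangle_m-\|\bar u\|_m^2
-\frac12\sum_j\hat w_j\|u_{jk}\|_m^2 .
\]
The left side of the claim is
$\|\bar u\|_m^2-2\langle y-\hat\tau_k,\bar u\rangle_m$. Adding the derivative to
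it gives the right side.
\end{proof}

Checking the cases $Z_i=1$ and $Z_i=0$ shows that the noise $\xi=\Gamma-\bt$
satisfies
\begin{align}\label{noise}
\xi_i=\frac{Z_i-p}{v}B_i(Z),\qquad
B_i=(1-p)[Y_{1i}-\hat\mu_1(X_i)]+p[Y_{0i}-\hat\mu_0(X_i)].
\end{align}
The function $B_i$ is bounded by $2L$ and does not depend on $z_i$.

\begin{lemm}\label{max}
Let $\xi$ be defined by \eqref{noise} from any potential outcomes that are
bounded by $L$ and have drift at most $D$. Set
\[
M(\xi)=\max_{j,k}\Big\{2\langle\xi,u_{jk}\rangle_m
-\frac18\|u_{jk}\|_m^2\Big\},\qquad\kappa=\frac{80L^2(1+D)}{vm}.
\]
Then $M(\xi)\ge0$, $\E M(\xi)\le2\kappa\log K$, and
$\P(M(\xi)>\kappa\log(K^2/\delta))\le\delta$.
\end{lemm}

\begin{proof}
Taking $j=k$ shows that $M(\xi)\ge0$. Fix $j,k$ and apply Proposition
\ref{bern} with $u_i=u_{jk}(X_i)$, $F_i=B_i/(2L)$, $A=1+D$, $b=4L$ and
$\lambda=1/(20LA)$. Then $\lambda Ab=1/5$ and
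$\lambda W=2\langle\xi,u_{jk}\rangle_m/\kappa$, so
\[
\log\E\exp\Big(\frac{2\langle\xi,u_{jk}\rangle_m}{\kappa}\Big)
\le\frac{v\sum_iu_i^2}{640L^2A}=\frac{\|u_{jk}\|_m^2}{8\kappa}.
\]
Summing over pairs gives $\E e^{M(\xi)/\kappa}\le K^2$. Jensen's and Markov's
inequalities finish the proof.
\end{proof}

\subsection{Proof of Proposition \ref{main}}

\begin{proof}
Lemma \ref{basic} with $y=\bt$ gives $\Reg(\hat\tau_Q)\le M(\xi)$, so part (a)
follows from Lemma \ref{max}.

For part (b), condition on the training set and let $k$ minimize
$\|\hat\tau_k-\tau\|_2$. Write $P$ and $P_m$ for population and sample averages
over $(X_i,\tau_i^*)$. Define
\[
g_{jl}(x,y)=u_{jk}(x)[\hat\tau_l(x)+\hat\tau_k(x)-2y],\qquad
G_{jl}=g_{jl}+\tfrac14u_{jk}^2 .
\]
Then $\sum_{j,l}\hat w_j\hat w_lg_{jl}(x,y)
=(\hat\tau_Q(x)-y)^2-(\hat\tau_k(x)-y)^2$, and hence
\begin{align}\label{pop}
\|\hat\tau_Q-\tau\|_2^2-\|\hat\tau_k-\tau\|_2^2
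=\sum_{j,l}\hat w_j\hat w_l\,Pg_{jl}.
\end{align}
Let $e_i=\tau_i-\tau_i^*$. Apply Lemma \ref{basic} with $y=(\tau_i^*)_{i\le m}$,
so that $\Gamma-y=\xi+e$. Since
$2\langle e,u\rangle_m\le8\|e\|_m^2+\|u\|_m^2/8$, we obtain
\begin{align}\label{emp}
\sum_{j,l}\hat w_j\hat w_l\,P_mG_{jl}\le M(\xi)+8\|e\|_m^2 .
\end{align}

Next, $|G_{jl}|\le9L|u_{jk}|\le36L^2$. Let $\lambda=1/(324L^2)$. Because
$e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
Pe^{-\lambda G_{jl}}\le\exp(-\lambda PG_{jl}+81L^2\lambda^2Pu_{jk}^2)
=\exp(-\lambda Pg_{jl}).
\]
By independence, Markov's inequality and a union bound, with probability at
least $1-\delta/2$,
\[
Pg_{jl}\le P_mG_{jl}+324L^2\frac{\log(2K^2/\delta)}m\qquad\text{for all }j,l.
\]
Lemma \ref{max}, applied conditionally on the features and potential outcome
functions, gives $M(\xi)\le\kappa\log(2K^2/\delta)$ with probability at least
$1-\delta/2$. Combine these two events with \eqref{pop} and \eqref{emp}, and
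use $324\le81/v$.
\end{proof}

\subsection{Proof of Proposition \ref{free}}

\begin{proof}
Let $T_rF(z)=\E[F(Z^{(r)})\mid Z=z]$. The $E_j$ are commuting projections, so
$T_r=\prod_j[e^{-r}I+(1-e^{-r})E_j]=e^{-r\cL}$. Fix $s>0$ and set
\[
\widetilde Y_{ti}=\frac1s\int_0^sT_rY_{ti}\,dr .
\]
These functions are bounded by $L$ and do not depend on $z_i$. They have drift
at most $2/s$, because $\cL\widetilde Y_{ti}=(Y_{ti}-T_sY_{ti})/s$. Define
$\widetilde B_i$ and $\tilde\xi$ from them by \eqref{noise}. Lemma \ref{basic}
and $|u_{jk}|\le4L$ give
\[
\max\{0,\Reg(\hat\tau_Q)\}\le M(\tilde\xi)
+\frac{8L}m\sum_i|\xi_i-\tilde\xi_i|.
\]
Now $\E|Z_i-p|=2v$, and $Z_i$ is independent of $B_i-\widetilde B_i$. By
Jensen's inequality,
\[
\frac1m\sum_i\E|\xi_i-\tilde\xi_i|
=\frac2m\sum_i\E|B_i-\widetilde B_i|\le2L\,\eta(s).
\]
Applying Lemma \ref{max} to $\tilde\xi$ proves the first inequality.

For the second, pass from $Z$ to $Z^{(r)}$ one coordinate at a time. At step
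$j$, the other coordinates are i.i.d.\ Bernoulli($p$) and independent of
$(Z_j,Z_j^{(r)})$. These two values differ with probability
$2v(1-e^{-r})\le2vr$. Hence $\eta(s)\le2vs\bar d$. Finally,
\[
\inf_{s>0}\Big\{\frac{320\log K}{vms}+32vs\bar d\Big\}
=2\sqrt{\frac{10240\,\bar d\log K}{m}}
\le203\sqrt{\frac{\bar d\log K}m}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{lower}}

\begin{proof}
By exchanging the two arms, we may assume that $p\le1/2$. We draw the outcomes
at random. A lower bound that holds on average over this draw holds for some
fixed outcomes. The symbol $\gtrsim$ hides universal constants.

\textit{Blocks.} Take $\ell$ disjoint blocks of $s$ units each, with
$\ell s\le m$, and let $X_i$ record the block of unit $i$. Units outside the
blocks have zero outcomes. Each block $C$ has a uniform sign $\theta_C$ and
outcomes
\[
Y_{ti}(z)=L\theta_C\,[t-g_i(z)],\qquad i\in C,
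\]
where $g_i(z)\in\{0,1\}$ depends only on the other assignments in $C$. Thus
$\tau_i=L\theta_C$. Call $C$ \textit{silent} if $g_i(Z)=Z_i$ for all $i\in C$,
that is, if all its observed outcomes are zero. We use three choices of $g_i$.
In the last two, $N_i=\sum_{j\in C\setminus\{i\}}z_j$, and the $b_C$ are uniform
bits independent of each other and of everything else.
\begin{itemize}
\item[(i)] Take $g_i=0$ and $s\le1/(2p)$. There is no interference, and $C$ is
silent with probability $(1-p)^s\ge1/2$.

\item[(ii)] Take $g_i=\mathbf 1\{N_i\not\equiv b_C\bmod2\}$ and any $s$. The
block is silent when $\sum_{j\in C}Z_j\equiv b_C\bmod2$, which has probability
$1/2$. Here $\bar d=\ell s(s-1)/m$.

\item[(iii)] For an integer $r\ge1$, take
$g_i=\mathbf 1\{N_i\le r,\ N_i\not\equiv b_C\bmod2\}$ and $s\le r/(2p)$. The
block is silent when $\sum_{j\in C}Z_j$ is at most $r$ and has parity $b_C$. By
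Markov's inequality, this has probability at least $1/4$. If $N_i\ge r+2$, then
$\cL g_i=0$. Otherwise $|\cL g_i|\le N_i+ps\le3r$. So the drift is at
most $3r$.
\end{itemize}
Say that the estimator \textit{misses} $C$ if
$\theta_C\sum_{i\in C}\hat\tau(X_i)\le0$. Each miss contributes at least
$sL^2/m$ to $\|\hat\tau-\bt\|_m^2$. In the libraries below, one candidate equals
$\bt$, so this loss is the regret. We repeat candidates as needed to reach
size $K$.

\textit{Dependence on $K$.} Let $\ell\le\log_2K$, draw the signs independently,
and let the library contain all $2^\ell$ possible effect vectors. Given the
data, the sign of a silent block is still uniform. So the expected number of
misses is at least $\ell/8$. This number never exceeds $\ell$, so it is at least
$\ell/16$ with probability at least $1/16$. Thus
\begin{align}\label{lowK}
\E\Reg(\hat\tau)\ge\frac{L^2\ell s}{8m},\qquad
\P\Big(\Reg(\hat\tau)\ge\frac{L^2\ell s}{16m}\Big)\ge\frac1{16}.
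\end{align}

\textit{Dependence on $\delta$.} Instead, let $\ell\le\log_4(1/(2\delta))$, give
all blocks one common sign $\theta$, and use the two possible effect vectors as
the library. With probability at least $4^{-\ell}\ge2\delta$, all blocks are
silent. The data are then independent of $\theta$, so the estimator misses the
union of the blocks with conditional probability at least $1/2$. Thus
\begin{align}\label{lowd}
\P\big(\Reg(\hat\tau)\ge L^2\ell s/m\big)\ge\delta .
\end{align}

\textit{Part (a).} If $D<3$, use (i). Otherwise use (iii) with
$r=\lfloor D/3\rfloor$. Take the largest permitted integer $s\le m$, so that
$s\gtrsim\min\{m,(1+D)/v\}$. Then take the largest permitted integer $\ell$,
which is at least one. In \eqref{lowK} this gives
$\ell s/m\gtrsim\min\{1,s\log K/m\}$, and in \eqref{lowd} it gives
$\ell s/m\gtrsim\min\{1,s\log(1/\delta)/m\}$. The better of the two
constructions proves the claim.

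\textit{Part (b).} Construction (i) and \eqref{lowK} give a lower bound of order
$L^2\min\{1,\log K/(vm)\}$. This suffices if $\log_2K\ge m$. Otherwise, also
consider (ii) with
\[
\ell=\lfloor\log_2K\rfloor,\qquad
s=\min\big\{\lfloor m/\ell\rfloor,\
\max\{1,\lfloor\sqrt{dm/\ell}\rfloor\}\big\}.
\]
Then $\bar d\le d$ and $\ell s/m\gtrsim\min\{1,\sqrt{d\log K/m}\}$. Apply
\eqref{lowK} and take the better of the two constructions.
\end{proof}

\subsection{Proof of Proposition \ref{each}}

\begin{proof}
Use the coordinates $\sigma=2Z-\mathbf 1\in\{\pm1\}^m$. By \eqref{noise},
$\xi_i(\sigma)=2\sigma_iB_i(\sigma)$, which is bounded by $4L$. Fix
$r>r_\cG(\delta/(2K^2))$ and a pair $j,k$. Put $u=u_{jk}$ and
\[
H=\big\{\sigma:\ 2\langle\xi(\sigma),u\rangle_m-\tfrac12\|u\|_m^2>32r\big\}.
\]
We will show that $\P(H)\le\delta/K^2$. The result then follows from Lemma
\ref{basic} and a union bound, by letting $r$ decrease to
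$r_\cG(\delta/(2K^2))$. We may assume that $H$ is nonempty.

Independently of each other and of $\sigma$, draw a uniform sign $\theta$, a
uniform $a\in\{\pm1\}^m$ and a uniform $\sigma'\in H$. Write $a\sigma$ for the
coordinatewise product. Consider a new experiment in which the observed outcome
of unit $i$ under assignment $\sigma$ is
\[
Y_i'=\frac\theta8\,\sigma_i[\xi_i(\sigma')-\xi_i(a\sigma)]
=\frac\theta8\,[\sigma_i\xi_i(\sigma')-2a_iB_i(a\sigma)].
\]
These outcomes are bounded by $L$ and respect $\cG$. Their effect vector is
$\bt'=\theta\xi(\sigma')/4$. Take the two candidates $\pm u/8$. By the choice of
$r$, some rule with output of the form $wu$, $w\in\R$, has regret above $r$ with
probability at most $\delta/(2K^2)$ for every value of $(\theta,a,\sigma')$.

The event $\{a\sigma\in H\}$ has probability $\P(H)$. Conditionally on it,
$\theta$, $\sigma$, $\sigma'$ and $a\sigma$ are independent, and the last two
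are uniform on $H$. So $\xi(\sigma')-\xi(a\sigma)$ is symmetric, and the data
$(\sigma,Y')$ are independent of $\theta$. It follows that $w\theta\le0$ with
unconditional probability at least $\P(H)/2$.

Since $\sigma'\in H$, we have $\langle\xi(\sigma'),u\rangle_m>0$. Therefore
$w\theta\le0$ implies $\|wu-\bt'\|_m^2\ge\|\bt'\|_m^2$. On the other hand,
\[
\|\theta u/8-\bt'\|_m^2=\|\bt'\|_m^2
-\frac1{32}\Big[2\langle\xi(\sigma'),u\rangle_m-\frac12\|u\|_m^2\Big]
<\|\bt'\|_m^2-r.
\]
So the regret exceeds $r$ whenever $w\theta\le0$. This gives
$\P(H)/2\le\delta/(2K^2)$, as required.
\end{proof}

\end{document}
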